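# Design-Independent Lower Bounds for SMC-Guided Diffusion Sampling on Log-Sobolev Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) steers a pretrained diffusion model towards a tilted target by reweighting its reverse trajectories. One may hope that well-chosen potentials and proposals make this efficient whenever the guided dynamics forgets quickly. We show that they do not. For a standard Gaussian prior, we construct smooth bounded rewards whose targets satisfy a log-Sobolev inequality and are sampled by Langevin dynamics in polynomial time. Yet every design that targets the guided path law with subexponentially many reward queries has Monte Carlo variance at least $e^{(1-\varepsilon)D}$. Here $D$, the relative entropy of the target with respect to the prior, is proportional to the dimension. Terminal weighting without any guidance attains the same exponent. The bound is unconditional and allows learned potentials and arbitrary proposals. We prove corresponding bounds for inpainting with an exponentially accurate score, for approximations of the guided score, and for KL-regularized fine-tuning. Assuming that planted noisy parities are exponentially hard, exponential bounds also hold for an explicit reward with dimension-free smoothness and log-Sobolev constants.

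## 1 Introduction

A diffusion model trained on $\pi_{\rm data}$ is often asked at inference time to sample from a tilt $\pi^\star(\mathrm dx)\propto G(x)\pi_{\rm data}(\mathrm dx)$, where $G$ is a likelihood or an exponentiated reward. Adding a heuristic guidance term to the reverse drift is cheap but biased. SMC corrects this bias by weighting and resampling a population of trajectories (Trippe et al., 2023; Wu et al., 2023; Cardoso et al., 2024; Singhal et al., 2025). These methods differ in their potentials and proposals. They share one ideal limit, the reverse diffusion tilted by $G$ at its endpoint.

Strasman et al. (2026) bound the error of such samplers by an approximation bias plus a Monte Carlo term $C/\sqrt M$, where $M$ is the number of particles. Both terms are attenuated by the forgetting of the guided dynamics. The constant $C$ depends on the potentials, and their paper ends by asking how the guidance should be designed.

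No design can always succeed, because posterior sampling is intractable in general (Gupta et al., 2024). The question therefore concerns targets that are easy. If $\pi^\star$ is smooth and satisfies a log-Sobolev inequality, then the guided dynamics forgets exponentially fast and Langevin dynamics is efficient. Is there always an efficient choice of potentials and proposals as well?

We prove that there is not. The reason is that an accurate particle system can be restarted from a noisy point, so it also *denoises* the target. Denoising can be exponentially harder than sampling, even under isoperimetry.

**Contributions.**

- **A sharp lower bound for every design.** On log-Sobolev targets with a Gaussian prior, no design of subexponential query cost that targets the guided path law improves on the exponent of terminal weighting. Likewise, no such guidance removes more than an $\varepsilon$-fraction of the relative entropy between the ideal and unguided path laws (Theorem 3.2).
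- **Inpainting with a diffusion prior.** The same bounds hold for noiseless inpainting with an exponentially accurate score, although the prior and all its posteriors satisfy log-Sobolev inequalities (Theorem 3.3).
- **An explicit example with dimension-free constants.** Under an average-case hardness assumption, Langevin dynamics needs $O(d\log d)$ steps on an explicit target, while the lower bounds remain exponential (Theorem 3.5).

## 2 Guided diffusion samplers and their cost

### 2.1 Diffusion priors and guided targets

**Forward process.** We use the variance-preserving diffusion
$$\mathrm d\overrightarrow X_t=-\overrightarrow X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad a_t=e^{-t},\quad s_t^2=1-a_t^2 .$$
Let $p_t$ and $\pi^\star_t$ be its marginals when started from $\pi_{\rm data}$ and $\pi^\star$. We write $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$, and $\varphi,\Phi$ for the standard normal density and distribution function.

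**Guided path law.** Fix noise levels $T=t_0>\dots>t_N=0$ and set $X_k=\overrightarrow X_{t_k}$. Let $\mathbb P$ and $\mathbb P^\star$ be the laws of $X_{0:N}$ when $\overrightarrow X_0\sim\pi_{\rm data}$ and $\overrightarrow X_0\sim\pi^\star$. Then $\mathrm d\mathbb P^\star\propto G(X_N)\,\mathrm d\mathbb P$. The ideal *forward-smoothing kernel* $\mathsf G_t(u,\cdot)$ is the conditional law of $\overrightarrow X_0\sim\pi^\star$ given $\overrightarrow X_t=u$.

### 2.2 Designs and their particle approximation

**Feynman–Kac model.** A *design* consists of proposal kernels $\mathsf R_k(x_{0:k-1},\cdot)$ and potentials $g_k(x_{0:k})>0$, for $0\le k\le N$. Both may depend on the whole past. Let $\mathbb E^{\mathsf R}$ denote expectation along the proposal chain, and put
$$\mathcal Z_k=\mathbb E^{\mathsf R}[g_0\cdots g_k],\qquad \mathcal Z_{-1}=1,\qquad B_k=\mathbb E^{\mathsf R}[g_{k+1}\cdots g_N\mid X_{0:k}].$$
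The $\mathcal Z_k$ are assumed finite. Let $\widehat{\mathbb P}$ be the law of the proposal chain tilted by $g_0\cdots g_N/\mathcal Z_N$. The *path bias* of the design is
$$\beta=\sup_E|\widehat{\mathbb P}(E)-\mathbb P^\star(E)| .$$
With exact reverse dynamics, the four methods cited in the introduction have $\beta=0$.

**Algorithm 1 (SMC with multinomial resampling).**

1. Draw $\xi_0^1,\dots,\xi_0^M$ independently from $\mathsf R_0$.
2. For $k=1,\dots,N$, and independently for each $i$, select a trajectory $\xi_{k-1}^j$ with probability proportional to $g_{k-1}(\xi^j_{k-1})$. Extend it by a draw from $\mathsf R_k$ to obtain $\xi_k^i$.
3. Output the empirical measure $\phi^M$ of the endpoints, weighted by $g_N$, and the estimates $\mathcal Z_k^M=\prod_{j\le k}M^{-1}\sum_ig_j(\xi_j^i)$.

**Monte Carlo constant.** For a bounded test function $\psi$, define
$$h_k=\frac{\mathcal Z_{k-1}g_kB_k}{\mathcal Z_N},\qquad \sigma^2(\psi)=\sum_{k=0}^N\widehat{\mathbb E}\Big[h_k\big(\widehat{\mathbb E}[\psi(X_N)\mid X_{0:k}]-\widehat{\mathbb E}\psi(X_N)\big)^2\Big].\tag{1}$$
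For bounded potentials, $\sqrt M(\phi^M[\psi]-\widehat{\mathbb E}\psi(X_N))$ converges in law to $\mathcal N(0,\sigma^2(\psi))$ (Del Moral, 2004, Chapter 9; Chopin, 2004). By Fatou's lemma, any $L_p$ bound $C/\sqrt M$ on the particle error, with $p\ge1$, has $C\ge\sigma(\psi)/2$. The conditional expectations in (1) already account for all the benefit of forgetting.

**Cost.** A design may be produced by randomized preprocessing, such as training a twisting network or simulating an observation path. The grid is fixed beforehand. The design has *cost at most $q$* if $q$ bounds each of the following:

- the number of stages $N$;
- the cost of preprocessing;
- the sum over $k$ of the worst-case costs of drawing from $\mathsf R_k$ and evaluating $g_k$.

In Theorems 3.2 and 3.3, cost counts only oracle queries and computation is free. In Theorem 3.5, it is running time.

## 3 Lower bounds under guided forgetting

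### 3.1 A family of easy targets

Write $x=(z,v)\in\mathbb R^n\times\mathbb R^m$ and $d=n+m$. For a smooth phase map $\Theta:\mathbb R^n\to\mathbb R^m$, define
$$G_\Theta(z,v)=\prod_{j=1}^m\Big(1+\tfrac12\sin v_j\,\cos\Theta_j(z)\Big),\qquad \pi_\Theta=G_\Theta\,\gamma_d.\tag{2}$$
Since $\sin$ is odd, $\pi_\Theta$ is a probability measure with $z$-marginal $\gamma_n$. We measure regularity by
$$\kappa(\Theta)=1+\sup_z\|\nabla\Theta(z)\|_{\rm op}^2+\sup_z\sum_j\|\nabla^2\Theta_j(z)\|_{\rm op}.$$

**Proposition 3.1 (Isoperimetry and forgetting).** *Let $\pi_{\rm data}=\gamma_d$, $\pi^\star=\pi_\Theta$ and $L=C_0\kappa(\Theta)$, where $C_0$ is a universal constant.*

1. *We have $\|\nabla^2\log\pi^\star\|_{\rm op}\le L$ everywhere, and $\mathrm{Ent}_{\pi^\star}(f^2)\le2L\,\pi^\star[|\nabla f|^2]$ for all smooth $f$.*
2. *For every probability measure $\mu$ and every $t>0$,*
$$\mathrm{KL}(\mu\mathsf G_t\,\|\,\pi^\star)\le\frac{\mathrm{KL}(\mu\,\|\,\pi_t^\star)}{1+(e^{2t}-1)/L}.$$
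3. *For $\eta\in(0,1)$, the Euler scheme for $\mathrm dX=(-X+\nabla\log G_\Theta(X))\,\mathrm dt+\sqrt2\,\mathrm dW$, started from $\gamma_d$ with a suitable step size, is within $\eta$ of $\pi^\star$ in total variation after $O(L^4d\,\eta^{-2}\log(d/\eta))$ steps.*

The proof is in Appendix C. The diffusion in part 3 is Langevin dynamics for $\pi^\star$. It is also the reverse diffusion of the prior, guided heuristically by the fixed twist $G_\Theta^{1/2}$.

### 3.2 Lower bounds for all designs

From now on, $\psi(x)=\mathbf 1\{z_1>0\}$.

**Theorem 3.2 (Black-box rewards).** *For every $\varepsilon\in(0,1)$ there is $t_+>0$ such that, for every $t_-\in(0,t_+)$, the following holds with some $c,C>0$. For arbitrarily large $d$, there are a number $D\ge cd$ and a random phase map with $\kappa(\Theta)\le d^C$ that have the property below.*

*Let $\pi_{\rm data}=\gamma_d$ and $\pi^\star=\pi_\Theta$. A query returns $G_\Theta$ and all its derivatives at a point. Fix $M\le e^{(1-\varepsilon)D/2}$ and any design of cost at most $e^{\varepsilon D/10}$ whose grid meets $[t_-,t_+]$. With probability at least $1-e^{-cd}$ over $\Theta$ and the preprocessing, $|\mathrm{KL}(\pi^\star\|\gamma_d)-D|\le\varepsilon D$ and the following hold.*

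*(i) **Monte Carlo constant.** If $\beta\le1/32$, then $\sigma^2(\psi)\ge e^{(1-\varepsilon)D}$.*

*(ii) **Finite populations.** Although $\mathcal Z_N^M/\mathcal Z_N$ has mean one,*
$$\mathbb E\big[\min(1,\mathcal Z_N^M/\mathcal Z_N)\big]\le2\beta+e^{-cd}.$$

*(iii) **Guidance without weights.** If all $g_k=1$, then*
$$\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})\ge(1-\varepsilon)D,\qquad \mathrm{KL}(\widehat{\mathbb P}\|\mathbb P^\star)\ge cd.$$

*The exponent in (i) is sharp. With the same probability, the unguided reverse kernels with the single terminal weight $\min(G_\Theta,e^{(1+\varepsilon)D})$ give $\beta\le e^{-cd}$ and $\sigma^2(\psi)\le2(N+1)e^{(1+\varepsilon)D}$.*

Every sufficiently fine grid meets $[t_-,t_+]$. Some condition on the grid is needed, since a single proposal could otherwise jump from pure noise to a Langevin sample.

The obstruction can also be placed in the prior, with the simplest possible observation.

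**Theorem 3.3 (Inpainting).** *With the parameters of Theorem 3.2, there are a random prior $\pi_{\rm data}$ on $\mathbb R^d\times\mathbb R^m$ and a score model $\mathsf s$ with the following properties.*

1. *The prior satisfies the bounds of Proposition 3.1(1) with $L\le d^C$. Each conditional law given the last $m$ coordinates has the form (2), with $\kappa\le d^C$.*
2. *The model is exact at $t=0$ and, with probability at least $1-e^{-cd}$,*
$$\int_0^\infty p_t\big[|\mathsf s(\cdot,t)-\nabla\log p_t|^2\big]\,\mathrm dt\le e^{-cd}.$$
3. *Let $\pi^\star$ be the posterior given the last $m$ coordinates, whose value is either fixed or drawn from the prior. A query returns $\mathsf s$ and its derivatives at a point. Then (i)–(iii) of Theorem 3.2 hold, whether the design evolves all coordinates or only the unobserved ones.*

By parts 1 and 2, Langevin dynamics samples these posteriors with polynomially many queries to the same model.

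To make the constants dimension-free and the reward explicit, we use an exponential-time form of the sparse noisy parity conjectures of Feige (2002) and Alekhnovich (2003). As usual, rounding errors are disregarded.

**Assumption 3.4 (Planted noisy parities).** Draw $\zeta$ uniformly from $\{\pm1\}^n$, and draw $Kn$ independent uniform triples $S_j\subset\{1,\dots,n\}$. Let $b_j$ be $\prod_{i\in S_j}\zeta_i$, flipped independently with probability $1/4$. For every integer $K$ there is $c_0>0$ such that any algorithm with input $(S_j,b_j)_j$ and running time at most $e^{c_0n}$ finds $x\in[-1,1]^n$ with $\langle x,\zeta\rangle\ge n/3$ with probability at most $e^{-c_0n}$, for large $n$.

**Theorem 3.5 (Dimension-free constants).** *Suppose that Assumption 3.4 holds, and let $0<t_-<t_+\le1/250$. There are constants $K,\omega,C,c>0$ with the following property. Draw $m=Kn$ uniform triples. Let $\mathcal J$ index those whose three variables each occur in at most $3000K$ triples. Let $\pi_{\rm data}=\gamma_d$ and*
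$$G(z,v)=\prod_{j\in\mathcal J}\Big(1+\tfrac12\sin v_j\,\cos\big(\omega\textstyle\sum_{i\in S_j}z_i\big)\Big).\tag{3}$$
*Then Proposition 3.1 holds with $L\le C$. Consider any design that is given the triples, runs in time at most $e^{cd}$, and has a grid meeting $[t_-,t_+]$. For large $d$, with probability at least $1-e^{-cd}$, statement (i) holds with lower bound $e^{cd}$, statement (ii) holds for any prescribed $M\le e^{cd}$, and both divergences in (iii) are at least $cd$.*

*Sketch of proof.* The proofs have two steps.

**Designs yield denoisers.** Given $U\sim\pi^\star_t$, add further noise to create a past trajectory, then restart Algorithm 1 from that trajectory. If $\beta$ is small, about $N^3\sigma^2(\psi)$ particles produce a plausible clean version of $U$. A conditional particle system gives a similar reduction for $\mathcal Z^M_N$ (Appendix B).

**Denoising is hard.** To sample (2), one draws $z$, evaluates $\Theta(z)$, and draws $v$. Denoising must go the other way. A little noise hides the fine digits of $z$ but keeps almost all the information that $v$ carries about $\Theta(z)$. A denoiser must therefore approximately invert $\Theta$. This requires exhaustive search when $\Theta$ interpolates a random table (Appendices D and E), and it solves a noisy parity problem for (3) (Appendix F). ∎

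### 3.3 Interpretation

**Forgetting does not control the particle cost.** In Theorems 3.2 and 3.5, the prior score is exactly $-x$, the reverse kernels can be simulated exactly, and $G$ is positive and bounded. There need be no initialization, discretization or score error. The ideal guided dynamics also forgets at rate $e^{-2t}$. Nevertheless, the Monte Carlo constant is exponential for every affordable design with small path bias.

**Training does not remove the obstruction.** The unguided model has $\mathrm{KL}(\mathbb P^\star\|\mathbb P)=\mathrm{KL}(\pi^\star\|\pi_{\rm data})$. By (iii), affordable guidance barely reduces this divergence. Through Girsanov's theorem, this also bounds from below the integrated squared error of any affordable approximation of the guided drift. The other divergence, $\mathrm{KL}(\widehat{\mathbb P}\|\mathbb P^\star)$, is exactly the suboptimality in the fine-tuning objective $\widehat{\mathbb E}\log G(X_N)-\mathrm{KL}(\widehat{\mathbb P}\|\mathbb P)$, used for instance by Domingo-Enrich et al. (2025).

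**Path bias can be necessary.** The chain in Proposition 3.1(3) is a design with unit weights, polynomial cost, an accurate terminal law and $\sigma^2(\psi)\le N+1$. Its path law is wrong, and forgetting erases the error. The theorems show that on these targets every design with subexponential cost and variance must have path bias.

## 4 Discussion

The results give a criterion for guidance design. Small path bias at moderate variance requires efficient denoising of the target. Conversely, samplers for the kernels $\mathsf G_{t_k}$, followed by Gaussian bridges, simulate the transitions of $\mathbb P^\star$ with unit weights. Log-concavity passes from $\pi^\star$ to these kernels and makes them tractable. A log-Sobolev inequality does not suffice.

Three limitations should be noted. First, the unconditional results have polynomial regularity constants, and the dimension-free result is conditional. Second, we do not know whether the factor $1/2$ in the range of $M$ in (ii) is needed. Third, the theorems do not say that a single output has the wrong law. That cannot hold for all designs: with Langevin proposals and $M=1$, the weights play no role and the output is accurate.

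Samplers that insert MCMC moves, or use other backward kernels in the sense of Del Moral et al. (2006), target different path laws and escape the bounds. The Feynman–Kac correctors of Skreta et al. (2025) are of this kind. Our results show that the choice of path law can matter exponentially more than the choice of potentials.

## A Related work

**Sampling versus denoising.** The idea that denoising can be harder than sampling is not new. Ghio et al. (2024) predict, by statistical-physics methods, that diffusion samplers fail on some spin glasses where Langevin dynamics succeeds. Montanari and Vu (2025) give an easily sampled law whose diffusion drift is intractable under an information–computation conjecture. Theorems 3.2 and 3.3 are unconditional, concern smooth log-Sobolev targets, identify the exponent, and cover particle corrections of an inaccurate drift.

**Hardness of conditioning.** Gupta et al. (2024) encode the inversion of a one-way function in a posterior, so that no efficient algorithm can sample it. We borrow the idea of encoding an inversion, but place it only in the intermediate denoising problems. Our posteriors remain easy. On the positive side, Xun et al. (2025) use annealed Langevin dynamics to sample posteriors for log-concave diffusion priors.

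**Particle complexity.** Chatterjee and Diaconis (2018) identify the exponential of the relative entropy as the sample size of importance sampling. Golowich et al. (2026) show that coverage conditions suffice for SMC, and Lemma B.1 is a variant of their bound. They and Zhu and Lu (2026) also prove lower bounds for algorithms that rely on an imperfect value function. Zhu et al. (2026) quantify the resampling bias on fine grids. Dandapanthula and Boffi (2026) analyze the bias of plug-in guidance.

## B From designs to denoisers

### B.1 Particle masses

Fix a target and a design. Give particle $i$ at stage $k$ the mass
$$w_k^i=\frac{\mathcal Z^M_{k-1}}{M\mathcal Z_{k-1}}\,h_k(\xi_k^i)=\frac{\mathcal Z^M_{k-1}\,(g_kB_k)(\xi_k^i)}{M\mathcal Z_N},\qquad\mathcal Z_{-1}^M=1 .$$
Then $\sum_iw_N^i=\mathcal Z_N^M/\mathcal Z_N$. Let $\mathcal F_k$ be generated by the system up to stage $k$. Each new particle selects $i$ with probability $g_{k-1}(\xi^i_{k-1})\mathcal Z_{k-2}^M/(M\mathcal Z_{k-1}^M)$. Hence, for bounded $f$,
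$$\mathbb E\Big[\sum_{j\text{ child of }i}w_k^jf(\xi_k^j)\,\Big|\,\mathcal F_{k-1}\Big]=w_{k-1}^i\,\widehat{\mathbb E}\big[f(X_{0:k})\mid X_{0:k-1}=\xi_{k-1}^i\big].\tag{4}$$
Iterating gives $\mathbb E\sum_iw_k^if(\xi_k^i)=\widehat{\mathbb E}f(X_{0:k})$. Applying this to the design stopped at stage $k$ gives $\mathbb E\mathcal Z_k^M=\mathcal Z_k$.

**Lemma B.1 (Hitting a set of paths).** *Let $E$ be a set of paths on which $\max_kh_k\le\lambda$. Some final trajectory of Algorithm 1 lies in $E$ with probability at least $\widehat{\mathbb P}(E)-(N+1)\sqrt{\lambda/M}$.*

*Proof.* Put $f_k=h_k\widehat{\mathbb P}(E\mid X_{0:k})$, so that $0\le f_k\le\lambda$. Let $r_k=\mathcal Z_{k-1}^M/\mathcal Z_{k-1}$ and $T_k=r_kM^{-1}\sum_if_k(\xi_k^i)$. By (4), $(T_k)$ is a martingale started at $T_{-1}=\widehat{\mathbb P}(E)$.

The $\xi_k^i$ are i.i.d. given $\mathcal F_{k-1}$, so $\mathrm{Var}(T_k\mid\mathcal F_{k-1})\le\lambda r_kT_{k-1}/M$. Since $\mathbb Er_k=1$, Cauchy–Schwarz gives
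$$\mathbb E|T_k-T_{k-1}|\le\sqrt{\lambda/M}\;\mathbb E\sqrt{r_kT_{k-1}}\le\sqrt{\lambda/M}.$$
If $E$ is missed, then $T_N=0$. The hitting probability $p$ therefore satisfies $\widehat{\mathbb P}(E)(1-p)\le(N+1)\sqrt{\lambda/M}$, and the claim follows. ∎

### B.2 The reductions

Fix $\ell<N$ and a Borel set $A$ of *matched* pairs. Let
$$\alpha=\mathbb P^\star\big((X_\ell,X_N)\notin A\big).$$
A *denoiser* receives $U\sim\pi^\star_{t_\ell}$ and lists points. It succeeds if $(U,x)\in A$ for some listed $x$.

We use two denoisers. Both first set $x_\ell=U$ and continue the forward diffusion to obtain $x_{\ell-1},\dots,x_0$. This needs no queries, and $x_{0:\ell}$ has its law under $\mathbb P^\star$. Both list the $M$ final particles of a run of Algorithm 1.

- The first runs only the stages $\ell+1,\dots,N$, with all particles started from $x_{0:\ell}$.
- The second runs all stages, with one particle forced to follow $x_{0:\ell}$ until stage $\ell$.

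Let $p_1(M)$ and $p_2(M)$ be their success probabilities.

**Proposition B.2.**

*(i) Let $\psi$ be $\{0,1\}$-valued with $\pi^\star[\psi]=1/2$. Suppose that $\alpha$, $\beta$ and $\mathbb P^\star(\psi(X_\ell)\ne\psi(X_N))$ are at most $1/32$. If $\sigma^2(\psi)\le\Sigma$ and $M\ge2^{21}N^3\Sigma$ for some $\Sigma>0$, then $p_1(M)\ge1/4$.*

*(ii) For every $M$, we have $\mathbb E[\min(1,\mathcal Z_N^M/\mathcal Z_N)]\le\alpha+2\beta+2\sqrt{Mp_2(M)}$.*

*(iii) If all $g_k=1$ and $p_1(1)\le p<1$ with $p>0$, then*
$$\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})\ge(1-\alpha)\log\frac1p-\log2,\qquad \mathrm{KL}(\widehat{\mathbb P}\|\mathbb P^\star)\ge(1-\sqrt p)\log\frac1{\alpha+\sqrt p}-\log2 .$$

*Proof of (i).* For $k\ge\ell$, the quantity
$$\big|\widehat{\mathbb E}[\psi(X_N)\mid X_{0:k}]-\psi(X_\ell)\big|=\widehat{\mathbb P}\big(\psi(X_N)\ne\psi(X_\ell)\mid X_{0:k}\big)$$
is a $\widehat{\mathbb P}$-martingale with mean at most $1/16$. By Doob's inequality, it never exceeds $1/4$ with probability at least $3/4$. Also $|\widehat{\mathbb E}\psi(X_N)-1/2|\le1/32$. On that event, every square in (1) with $k\ge\ell$ is therefore at least $1/25$. Markov's inequality gives
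$$\widehat{\mathbb P}\Big(\max_{k>\ell}h_k>400\Sigma\Big)\le\frac14+\frac1{16}.$$

The design restarted from $x_{0:\ell}$ has path law $\widehat{\mathbb P}(\cdot\mid x_{0:\ell})$. Its functions $h_k$ from (1) are $h_kR_k(x_{0:\ell})$, where
$$R_k=\frac{\mathcal Z_N\,\mathbb E^{\mathsf R}[g_{\ell+1}\cdots g_{k-1}\mid X_{0:\ell}]}{\mathcal Z_{k-1}B_\ell}.$$
Under $\widehat{\mathbb P}$, the past $X_{0:\ell}$ has density $g_0\cdots g_\ell B_\ell/\mathcal Z_N$ with respect to the proposal chain. Hence $\widehat{\mathbb E}R_k=1$, and $\max_{k>\ell}R_k\le16N$ with probability at least $15/16$.

Since $\alpha+\beta\le1/16$, the event
$$E=\Big\{(X_\ell,X_N)\in A,\ \max_{k>\ell}h_kR_k\le6400N\Sigma\Big\}$$
has $\widehat{\mathbb P}(E)\ge9/16$. Apply Lemma B.1 to the restarted design, which has at most $N$ stages. Given $x_{0:\ell}$, the first denoiser succeeds with probability at least $\widehat{\mathbb P}(E\mid x_{0:\ell})-1/16$. Its average success probability under $\widehat{\mathbb P}$ is thus at least $1/2$. Averaging under $\mathbb P^\star$ instead loses at most $\beta$. ∎

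*Proof of (ii).* Let $e(x_{0:\ell})\in[0,1]$ be the density of $\mathbb P^\star_{0:\ell}\wedge\widehat{\mathbb P}_{0:\ell}$ with respect to $\widehat{\mathbb P}_{0:\ell}$, so that $\widehat{\mathbb E}[1-e]\le\beta$. Put $e_i=e(\xi_\ell^i)$. Let $E_i$ be the event that some final particle is matched with the endpoint of $\xi_\ell^i$.

We use the conditional SMC identity of Andrieu et al. (2010, Section 4). Weight the system up to stage $\ell$, together with an index $i$, by $\mathcal Z^M_{\ell-1}g_\ell(\xi^i_\ell)/(M\mathcal Z_\ell)$. The result is a probability measure under which $\xi^i_\ell$ has the stage-$\ell$ Feynman–Kac law. Given this trajectory, the other particles evolve, up to relabeling, as in Algorithm 1 with one particle forced to follow it.

Multiplying by $\mathcal Z_\ell B_\ell e/\mathcal Z_N$ changes the law of the forced trajectory into $e\,\widehat{\mathbb P}_{0:\ell}\le\mathbb P^\star_{0:\ell}$. Therefore
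$$\mathbb E\sum_ie_iw_\ell^i\mathbf 1_{E_i}\le p_2(M).$$
For $\tau>0$, the probability that $E_i$ holds for some $i$ with $e_iw_\ell^i>\tau/M$ is consequently at most $Mp_2(M)/\tau$.

Let $i(j)$ be the stage-$\ell$ ancestor of the final particle $j$. Outside the preceding event,
$$\frac{\mathcal Z_N^M}{\mathcal Z_N}\le\sum_jw_N^j\Big(\mathbf 1\{\xi_N^j\text{ is unmatched}\}+(1-e_{i(j)})+e_{i(j)}\mathbf 1\{e_{i(j)}w_\ell^{i(j)}\le\tau/M\}\Big).$$
By (4), the three contributions have expectations at most $\alpha+\beta$, $\beta$ and $\tau$. Optimizing over $\tau$ proves the claim. ∎

*Proof of (iii).* We use the binary data-processing bound
$$\mathrm{KL}(\mu\|\nu)\ge\mu(E)\log(1/\nu(E))-\log2.$$
Let $\mathbb P'$ follow $\mathbb P^\star$ until stage $\ell$ and the proposals afterwards. The chain rule gives $\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})\ge\mathrm{KL}(\mathbb P^\star\|\mathbb P')$. The pair $(X_\ell,X_N)$ is matched with probability $1-\alpha$ under $\mathbb P^\star$ and at most $p$ under $\mathbb P'$. This proves the first bound.

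For the second, let $E$ be the event that the pair is unmatched, or that the proposals started from $X_{0:\ell}$ produce a match with probability greater than $\sqrt p$. Then $\mathbb P^\star(E)\le\alpha+\sqrt p$ and $\widehat{\mathbb P}(E)\ge1-\sqrt p$. ∎

For the targets (2) and $\psi=\mathbf 1\{z_1>0\}$, the first coordinate is a stationary Gaussian process. Hence $\pi^\star[\psi]=1/2$ and
$$\mathbb P^\star(\psi(X_\ell)\ne\psi(X_N))=\frac{\arccos a_{t_\ell}}{\pi}\le\frac1{32}\qquad\text{if }t_\ell\le\frac1{250}.\tag{5}$$

## C Properties of the targets

### C.1 Proof of Proposition 3.1

**Smoothness.** The function $\log(1+\frac12\sin v\cos\theta)$ has bounded first and second derivatives. The chain rule gives $\|\nabla^2\log\pi_\Theta\|_{\rm op}\le C\kappa(\Theta)$.

**Isoperimetry.** For $|b|\le1/2$, let $F_b$ be the distribution function of the density $f_b(v)=(1+b\sin v)\varphi(v)$. Put $\mathsf T(b,w)=F_b^{-1}(\Phi(w))$. Since $\int\sin(v)\varphi(v)\,\mathrm dv=0$ and $\Phi(-|v|)\le\sqrt{\pi/2}\,\varphi(v)$,
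$$|\partial_b\mathsf T|=\frac{\big|\int_{-\infty}^{\mathsf T}\sin(v)\varphi(v)\,\mathrm dv\big|}{f_b(\mathsf T)}\le\frac{2\Phi(-|\mathsf T|)}{\varphi(\mathsf T)}\le\sqrt{2\pi}.$$
Moreover, $f_b\le\frac32\varphi$ gives $\Phi(-|w|)\le\frac32\Phi(-|\mathsf T|)$. The function $\varphi\circ\Phi^{-1}$ is concave and increasing on $[0,1/2]$, and vanishes at zero. Hence $\varphi(w)\le\frac32\varphi(\mathsf T)$, and
$$0\le\partial_w\mathsf T=\varphi(w)/f_b(\mathsf T)\le3.$$

The map $(z,w)\mapsto\big(z,(\mathsf T(\frac12\cos\Theta_j(z),w_j))_j\big)$ sends $\gamma_d$ to $\pi_\Theta$. By these two bounds, it is $C\sqrt{\kappa(\Theta)}$-Lipschitz. The Gaussian log-Sobolev inequality therefore transfers to $\pi_\Theta$, proving part 1.

**Forgetting.** Chen et al. (2022, backward step in the proof of Theorem 3) show the following. If the law of $X$ has log-Sobolev constant $L$, the conditional law of $X$ given $X+\mathcal N(0,\tau I)$, viewed as a kernel, contracts relative entropy to equilibrium by the factor $(1+\tau/L)^{-1}$. Apply this to $\overrightarrow X_t/a_t$, for which $\tau=e^{2t}-1$.

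**Langevin dynamics.** Under part 1, Theorem 1 of Vempala and Wibisono (2019) bounds the relative entropy after $k$ steps of size $h\le1/(4L^3)$ by
$$e^{-hk/L}\,\mathrm{KL}(\gamma_d\|\pi^\star)+8hdL^3.$$
Here $\mathrm{KL}(\gamma_d\|\pi^\star)\le m\log2$. Take $h=\eta^2/(8dL^3)$ and use Pinsker's inequality. ∎

### C.2 The noisy law

Let $(Z,V)\sim\pi_\Theta$, and let $U=(U^z,U^v)$ be its noisy version at level $t$. Then $Z$ given $U^z$ is $\mathcal N(a_tU^z,s_t^2I)$. Also $\mathbb E\sin(a_tu+s_tw)=e^{-s_t^2/2}\sin(a_tu)$ for $w\sim\gamma_1$. Thus, given $(Z,U^z)$, the vector $U^v$ has density $\Lambda(Z,\cdot)$ with respect to $\gamma_m$, where
$$\Lambda(z,u)=\prod_{j=1}^m\big(1+\rho_t\sin(a_tu_j)\cos\Theta_j(z)\big),\qquad\rho_t=\tfrac12e^{-s_t^2/2}.\tag{6}$$

## D Proof of Theorem 3.2

Throughout, $n$ is large. The constants $c,C$ may depend on $\varepsilon$ and $t_-$, and may change between lines.

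### D.1 A random phase map

Let $\iota(t)>0$ be the relative entropy of the density $1+\rho_t\sin(a_tu)\cos\theta$ with respect to $\gamma_1\otimes\mathrm{Unif}[0,2\pi)$. Put $\varepsilon'=\varepsilon/10$. By continuity, choose $t_+\le1/250$ such that $\iota(t)\ge(1-\varepsilon')\iota(0)$ for $t\le t_+$. Set
$$K=\frac9{\varepsilon'\iota(0)},\quad m=\lceil Kn\log n\rceil,\quad\delta=n^{-K},\quad D=m\iota(0),\quad J=(1-2\varepsilon')D.$$
Then $n^{9n}\le e^{\varepsilon'D}$ and $D\le m\log(3/2)$.

We use the classical device of shifted grids. For $l=0,\dots,n$, partition $\mathbb R^n$ into the cubes
$$Q=\delta\Big(\mathbf k+\tfrac l{n+1}\mathbf 1+[0,1)^n\Big),\qquad\mathbf k\in\mathbb Z^n.$$
Call the cubes with $l=0$ *base cubes*. Choose a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, equal to one on $[\frac1{2n+2},1-\frac1{2n+2}]$, and with $|\chi'|\le Cn$ and $|\chi''|\le Cn^2$. Put
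$$\chi_Q(z)=\prod_i\chi\Big(\frac{z_i}\delta-k_i-\frac l{n+1}\Big).$$

Each coordinate of $z$ is at distance less than $\delta/(2n+2)$ from the walls of at most one grid. There are $n$ coordinates and $n+1$ grids, so some cube has $\chi_Q(z)=1$. Let $Q(z)$ be the one with the smallest $l$.

Draw a *table* of independent entries $\theta_Q$, uniform on $[0,2\pi)^m$. For a fixed shift $\vartheta\in\mathbb R^m$, which is needed only in Appendix E, let
$$\Theta(z)=\vartheta+\sum_Q\chi_Q(z)\,\theta_Q .$$
This map has three properties.

- **Locality.** A query at $(z,v)$ depends only on the entries of the $n+1$ cubes containing $z$.
- **Regularity.** The first and second partial derivatives of $\Theta_j$ are bounded by $Cn^2/\delta$ and $Cn^3/\delta^2$. Hence $\kappa(\Theta)\le d^C$.
- **Uniformity.** Given all entries except $\theta_{Q(z)}$, the vector $\Theta(z)$ is uniform modulo $2\pi$. In particular, integrating $\Lambda(z,u)$ or $G_\Theta(z,v)$ over that entry gives one.

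### D.2 Hardness of denoising

Fix a grid point $t=t_\ell\in[t_-,t_+]$. Call $(u,(z,v))$ matched if $\Lambda(z,u^v)\ge e^J$.

Under the joint law of the table and $(Z,U)$, uniformity and (6) show that $\log\Lambda(Z,U^v)$ is a sum of $m$ bounded i.i.d. variables with mean $\iota(t)$. Since $m\iota(t)\ge J+\varepsilon'D$, Hoeffding's inequality gives
$$\mathbb E\alpha\le e^{-cd}.\tag{7}$$

**Lemma D.1.** *A randomized algorithm that receives $U$, adaptively reads at most $R$ entries and lists at most $R$ points succeeds with probability at most $R\,n^{6n}e^{-J}$. The probability includes the randomness of the table.*

*Proof.* Let the algorithm also read all cubes containing the $z$-part of a listed point. It then makes at most $R'=(n+2)R$ reads, and these determine whether it succeeds.

**Removing the planted entry.** Replace $\theta_{Q(Z)}$ by an independent copy. By (6) and uniformity, the new table, $U^v$ and $(Z,U^z)$ are mutually independent. The runs on the two tables have the same outcome unless the run on the new table reads a cube containing $Z$. Given that run and its input, $Z\sim\mathcal N(a_tU^z,s_t^2I)$. The exceptional event thus has probability at most
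$$R'(\delta/s_t)^n=R'e^{-m+O(n)}\le R'e^{-J}.$$
We may now assume that the table is independent of $U$, and condition on $U=u$.

**A single cube.** Call a base cube *winning* if it contains $z$ with $\Lambda(z,u^v)\ge e^J$. By regularity,
$$|\log\Lambda(z,u^v)-\log\Lambda(z',u^v)|\le Cmn^3\|z-z'\|_\infty/\delta.$$
Take a regular net of the cube with $n^5$ points per side. If the cube is winning, some net point has $\Lambda\ge e^{J-1}$. Since $\Lambda$ has mean one at each point, the cube is winning with probability at most $p=n^{5n}e^{1-J}$.

**Adaptive search.** The *block* of a base cube is the set of entries of all cubes that meet it. It determines whether that base cube is winning. Divide the base cubes into $2^n$ classes according to $\mathbf k$ modulo $2$. Within a class, the blocks are disjoint.

Fix a class. When the algorithm first touches one of its blocks, that block is independent of everything read so far, so its base cube is winning with conditional probability at most $p$. At most $R'$ blocks of the class are touched. A successful run reads a winning base cube, so it has probability at most $2^nR'p$.

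The total is at most $R'(1+2^nen^{5n})e^{-J}\le Rn^{6n}e^{-J}$. ∎

### D.3 Conclusion

We allow each query to read as many as $n^{3n}$ entries. For a design of cost $q\le e^{\varepsilon'D}$, each denoiser of Appendix B makes at most $2Mq$ queries, including preprocessing. Lemma D.1 gives, for every $M$,
$$\mathbb Ep_i(M)\le2Mq\,n^{9n}e^{-J}\le2Me^{-(1-4\varepsilon')D},\qquad i=1,2,\tag{8}$$
where the expectation is over the table and the preprocessing. By (7), $\alpha\le e^{-cd}$ with probability at least $1-e^{-cd}$. We work on this event.

**Statement (i).** Use $\Sigma=e^{(1-\varepsilon)D}$ and $M_*=\lceil2^{21}N^3\Sigma\rceil$. If $\beta\le1/32$ and $\sigma^2(\psi)\le\Sigma$, then Proposition B.2(i) and (5) give $p_1(M_*)\ge1/4$. By (8) and $N\le e^{\varepsilon'D}$, this has probability at most $Ce^{-3\varepsilon'D}$.

**Statement (ii).** For $M\le e^{(1-\varepsilon)D/2}$, (8) gives $\mathbb E[Mp_2(M)]\le2e^{-6\varepsilon'D}$. Apply Markov's inequality and Proposition B.2(ii).

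**Statement (iii).** By (8), $p_1(1)\le e^{-(1-5\varepsilon')D}$ with probability at least $1-2e^{-\varepsilon'D}$. Apply Proposition B.2(iii).

**Relative entropy and sharpness.** The argument for (7), applied at $t=0$, shows that with probability at least $1-e^{-cd}$,
$$\pi^\star\big(|\log G_\Theta-D|>\varepsilon D/2\big)\le e^{-cd}.$$
As $|\log G_\Theta|\le m$, this gives $|\mathrm{KL}(\pi^\star\|\gamma_d)-D|\le\varepsilon D$.

For the terminal weight $g_N=\min(G_\Theta,e^{(1+\varepsilon)D})$, we have $g_N\mathbb P\le\mathbb P^\star$ and $\mathcal Z_N\ge1-e^{-cd}$. Hence $\beta\le1-\mathcal Z_N\le e^{-cd}$ and $h_k\le2e^{(1+\varepsilon)D}$. The variance bound follows from (1). ∎

## E Proof of Theorem 3.3

### E.1 The prior

Let $\Theta$ be the map of Appendix D with $\vartheta=0$. Let $(Z,V,Y)$ have density
$$\prod_{j=1}^m\Big(1+\tfrac12\sin v_j\,\cos\big(\Theta_j(z)+2\pi\Phi(y_j)\big)\Big)\tag{9}$$
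with respect to $\gamma_{d+m}$. Define $\pi_{\rm data}$ as the law of $(Z,V,\delta Y)$.

The density (9) has the form (2), with $(z,y)$ in place of $z$. Scaling $Y$ by $\delta$ does not increase the log-Sobolev constant, and multiplies the Hessian bound by at most $\delta^{-2}$. The vector $Y$ is standard Gaussian for every table. Given $Y=y$, the law of $(Z,V)$ is the target of Appendix D with $\vartheta_j=2\pi\Phi(y_j)$. This proves part 1.

### E.2 The score model

Let $\bar p=\gamma_d\otimes\mathcal N(0,\delta^2I_m)$, with noisy marginals $\bar p_t$, and let $H=\mathrm d\pi_{\rm data}/\mathrm d\bar p$. Define $t_*$ by $s_{t_*}=n\delta$.

- For $t\ge t_*$, set $\mathsf s(u,t)=\nabla\log\bar p_t(u)$.
- For $t<t_*$, keep the entries of the cubes that meet the box $\{z:\|z-a_tu^z\|_\infty\le mn\delta\}$, and set all other entries to zero. Let $\mathsf s(u,t)$ be the exact score at $(u,t)$ of the prior built from this truncated table.

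Derivative queries are answered with the truncated table held fixed, which gives the derivatives of $\mathsf s$ almost everywhere. The model is exact at $t=0$.

Each query reads at most $(n+1)(2mn+2)^n\le n^{3n}$ entries, so Section D.3 applies unchanged. If the design also evolves the observed coordinates, their ideal path is an independent forward diffusion from a known point. The denoisers can simulate it without queries. This proves part 3.

**Accuracy at low noise.** Under $\bar p$, the clean point given $\overrightarrow X_t=u$ is Gaussian with mean $\Gamma_tu$ and covariance independent of $u$, where $\Gamma_t$ is diagonal and $\|\Gamma_t\|_{\rm op}\le1/a_t$. Write $\bar{\mathbb E}_u$ for this conditional expectation. Then
$$\nabla\log p_t(u)=\nabla\log\bar p_t(u)+\Gamma_t\,\frac{\bar{\mathbb E}_u\nabla H}{\bar{\mathbb E}_uH}.$$
For both the full and the truncated table, $2^{-m}\le H\le2^m$ and $|\nabla H|\le d^CH$. The two versions of $H$ agree when $z$ is in the box. For $t<t_*$, its complement has conditional probability at most $2ne^{-m^2/2}$. The score error is therefore at most $d^C16^me^{-m^2/2}$, uniformly in $u$ and $t<t_*$.

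**Accuracy at high noise.** Entropy dissipation along the forward diffusion gives
$$\int_{t_*}^\infty p_t\big[|\nabla\log(p_t/\bar p_t)|^2\big]\,\mathrm dt\le\mathrm{KL}(p_{t_*}\|\bar p_{t_*})\le\bar{\mathbb E}[H(X)H(X')]-1.\tag{10}$$
Here $X=(Z,V,\delta Y)$ and $X'=(Z',V',\delta Y')$ are conditionally independent clean points under $\bar p$, given their common noisy version at level $t_*$. The last expression is the $\chi^2$-divergence.

We average (10) over the table. If $Z'\notin Q(Z)$, then $H(X')$ does not involve $\theta_{Q(Z)}$. Uniformity, applied twice, shows that $H(X)H(X')$ has table average one. The remaining event $Z'\in Q(Z)$ has probability at most $(\delta/s_{t_*})^n=n^{-n}$.

On that event, fix the table and $(Z,Z',V,V')$, and integrate over $(Y,Y')$. The pairs $(Y_j,Y_j')$ are independent standard Gaussian pairs with correlation in $[0,n^{-2}]$. Since $2\pi\Phi(Y_j)$ is uniform, each factor in (9) equals one plus a centered function of $Y_j$ bounded by $1/2$. The maximal correlation of a Gaussian pair is the absolute value of its correlation. The integral is thus at most $(1+n^{-2})^m\le2$.

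The table average of the right-hand side of (10) is consequently at most $n^{-n}\le e^{-cd}$. Markov's inequality proves part 2. ∎

## F Proof of Theorem 3.5

The reward (3) has the form (2), with $\Theta_j=\pi/2$ for $j\notin\mathcal J$. The map $\Theta$ is affine. Its Jacobian has row sums at most $3\omega$ and column sums at most $3000K\omega$. Hence $\kappa(\Theta)\le1+9000K\omega^2$.

Fix a grid point $t=t_\ell\in[t_-,t_+]$. Write $\theta_S=\sum_{i\in S}\theta_i$ and $\theta^\star=\omega Z$ modulo $2\pi$. Define
$$F_u(\theta)=\frac1m\sum_{j=1}^m\sin(a_tu_j^v)\cos\theta_{S_j}.$$
Call $(u,(z,v))$ matched if $F_u(\omega z)\ge0.06$.

### F.1 Matched points reveal the hidden phases

Put
$$r_\pm(\theta)=\frac1n\sum_ie^{\mathrm i(\theta_i\pm\theta^\star_i)},\qquad \mu_t=\rho_t\int\sin^2(a_tw)\varphi(w)\,\mathrm dw=\frac{\rho_t(1-e^{-2a_t^2})}2 .$$
Since $t\le1/250$, we have $\mu_t\in[1/5,1/4]$.

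**Lemma F.1.** *There is a universal $K$ such that, for every $\omega$, with probability at least $1-e^{-cn}$,*
$$\sup_\theta\Big|F_U(\theta)-\frac{\mu_t}2\,\mathrm{Re}\big(r_-(\theta)^3+r_+(\theta)^3\big)\Big|\le0.02.\tag{11}$$

*Proof.* At most $n/1000$ variables occur in more than $3000K$ triples. A random triple meets a fixed set of this size with probability at most $0.003$. For large $K$, Hoeffding's inequality and a union bound over the $2^n$ sets show that at most $0.005m$ indices lie outside $\mathcal J$, with probability at least $1-e^{-cn}$.

For these indices, redraw $U^v_j$ from the density $(1+\rho_t\sin(a_tu)\cos\theta^\star_{S_j})\varphi(u)$. This changes $F_U$ by at most $0.01$. The vector $Z$ is independent of the triples. By (6), given $\theta^\star$, the modified statistic is an average of $m$ i.i.d. variables in $[-1,1]$ with mean
$$\mu_t\,\mathbb E_S[\cos\theta^\star_S\cos\theta_S]=\frac{\mu_t}2\,\mathrm{Re}(r_-^3+r_+^3)+O(1/n).$$
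The statistic and its mean are $3$-Lipschitz for the supremum norm on the torus. Hoeffding's inequality on a net of $C^n$ points completes the proof, for $K$ large. ∎

Take $\omega\ge1$. The i.i.d. terms in $r_+(\theta^\star)$ have mean $e^{-2\omega^2}$, so $|r_+(\theta^\star)|\le1/2$ with probability at least $1-e^{-cn}$. Since $r_-(\theta^\star)=1$, (11) then gives $F_U(\theta^\star)\ge\frac1{10}\cdot\frac78-0.02>0.06$. Therefore
$$\mathbb E\alpha\le e^{-cn}.\tag{12}$$

Conversely, (11) and $F_U(\theta)\ge0.06$ imply $\max_\pm|r_\pm(\theta)|^3\ge0.16$, and hence $\max_\pm|r_\pm(\theta)|\ge1/2$. Write $e^{\mathrm i\theta_i^\star}=\zeta_ie^{\mathrm i\phi_i}$, with $\zeta_i\in\{\pm1\}$ and $\phi_i\in[0,\pi)$. Taking real and imaginary parts shows that one of the eight vectors
$$\pm\big(\cos(\theta_i\pm\phi_i)\big)_i,\qquad\pm\big(\sin(\theta_i\pm\phi_i)\big)_i\tag{13}$$
has inner product at least $n/(2\sqrt2)>n/3$ with $\zeta$.

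### F.2 Reduction from noisy parities

Let $c_0$ be the constant of Assumption 3.4 for this $K$. Given a denoiser and a parity instance $(S_j,b_j)_j$, proceed as follows.

1. Draw $U^z\sim\gamma_n$, and draw $\phi$ uniformly from $[0,\pi)^n$.
2. For $j\notin\mathcal J$, draw $U^v_j\sim\gamma_1$. For $j\in\mathcal J$, draw $U_j^v$ from the density
$$\big(1+2\rho_tb_j\cos(\phi_{S_j})\sin(a_tu)\big)\varphi(u),$$
which is nonnegative because $2\rho_t\le1$.
3. Run the denoiser. Among its listed points, select $\theta=\omega z$ maximizing $F_U$. Output one of the vectors (13) uniformly at random.

We have $\mathbb E[b_j\mid\zeta,S_j]=\frac12\prod_{i\in S_j}\zeta_i$. Thus, given the triples and $e^{\mathrm i\theta_i^\star}=\zeta_ie^{\mathrm i\phi_i}$, the simulated $U^v$ has exactly the law (6). The simulation differs from the true denoising problem only in that $\theta^\star$ is uniform and independent of $U^z$.

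In the true problem, the $\theta_i^\star$ given $U^z$ are independent wrapped normal variables with variance parameter $\omega^2s_t^2$. By its Fourier series, each has density at most
$$1+2\sum_{k\ge1}e^{-k^2\omega^2s_t^2/2}$$
with respect to the uniform law. Choose the constant $\omega$ so that this is at most $e^{c_0/2}$ for all $t\ge t_-$. The true joint law is then at most $e^{c_0n/2}$ times the simulated one.

Suppose that the denoiser runs in time $e^{c_1n}$, with $c_1$ so small that the whole procedure takes time at most $e^{c_0n}$. Under the true law, success together with (11) implies that the output has inner product at least $n/3$ with $\zeta$, with conditional probability at least $1/8$. Assumption 3.4 therefore bounds the success probability of the denoiser by
$$e^{-cn}+8e^{c_0n/2}e^{-c_0n}\le e^{-c_1n},$$
after decreasing $c_1$ if necessary.

Finally, the denoisers of Appendix B run in time polynomial in $M$, $d$ and the cost of the design. For a sufficiently small constant $c$ in the theorem, the preceding bound gives $\mathbb Ep_i(M)\le e^{-c_1n}$ for any prescribed $M\le2^{22}e^{4cd}$. By Markov's inequality and (12), $\alpha$ is exponentially small and the three success probabilities used in Proposition B.2 are at most $e^{-c_1n/2}$, outside an exponentially unlikely event. Proposition B.2, with (5) and $\Sigma=e^{cd}$, gives all three conclusions. ∎
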